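\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\Eex}{E_{\mathrm{ex}}}
\newcommand{\Pem}{P_{\mathrm{e}|m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Improving the Expurgated Exponent of the Generalized Stochastic Likelihood Decoder, with Converses at Zero Rate and at High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We improve Merhav's expurgated exponent for the generalized stochastic likelihood decoder, for a discrete memoryless channel and a fixed code composition. For every continuous metric, the new exponent is at least as large as the old one. At positive rates up to the rate $R^*$ where the old exponent vanishes, it is strictly larger unless some dominant joint distribution of two codewords is a symmetric positive semidefinite matrix. As the rate tends to zero, the new exponent is optimal for every continuous metric. For an affine metric with $R^*>0$ and a small inverse temperature $\beta$, the matrix condition is exact on all but a fraction $O(\beta\ln(1/\beta))$ of $[0,R^*]$: whenever it holds, no code beats the old exponent. A similar alternative holds at small $\beta$ for nondegenerate smooth convex metrics, in an upper range of rates. For binary inputs, an affine metric with $R^*>0$ and small $\beta$, this determines the reliability function at all rates above $O(\beta^2\ln(1/\beta))$.
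\end{abstract}

\section{Introduction}

The generalized likelihood decoder (GLD) draws its decision at random. The weight of a message is exponential in a metric $g$, which is a function of the joint type of the codeword and the channel output. Merhav \cite[Theorem 2]{M1} derived an expurgated exponent for this decoder. In \cite{M2} he closed a gap in the proof and recovered the original formula for affine $g$. Neither paper settles whether other codes can do better with the same decoder.

We relate this question to one matrix: the joint distribution of the transmitted and the competing codeword in the dominant error event. If no dominant matrix is symmetric and positive semidefinite, then weak dependence among the letters of each codeword gives a strictly larger exponent (Theorem \ref{main}). This holds for every continuous $g$, at every positive rate up to the one where the old exponent vanishes. No smoothness, convexity or uniqueness of the dominant event is needed.

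We then prove converses for all codes of the given composition. At rate zero, the new exponent is optimal for every continuous $g$ (Theorem \ref{zero}). For an affine metric at high temperature, on an interval that contains almost the whole relevant range of rates, either the new exponent is strictly larger than the old one, or the old one is the exact reliability function (Theorem \ref{affine}). Theorem \ref{smooth} gives the same alternative at high temperature for nondegenerate smooth convex metrics, in an upper range of rates. Both outcomes occur for the matched metric at high temperature: the old exponent is optimal for binary inputs, and it is suboptimal for almost every channel with three or more inputs (Corollary \ref{cor}, which specifies the rates).

\section{Setup and Background}

Let $W(y|x)$ be a discrete memoryless channel with finite alphabets $\calX$ and $\calY$, in which every output letter is reachable. Fix a distribution $Q$ on $\calX$ with positive entries, and a real continuous function $g$ on the distributions over $\calX\times\calY$. Logarithms are natural. Given a code $\{\bx_1,\ldots,\bx_M\}\subseteq\calX^n$ and an output $\by$, the GLD selects $m$ with probability proportional to $\exp\{ng(\hat P_{\bx_m\by})\}$, where $\hat P_{\bx\by}$ is the joint type. Thus, with $\bY\sim W(\cdot|\bx_m)$,
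\begin{equation}\label{pe}
\Pem=\bE\left\{\frac{\Sigma_m}{1+\Sigma_m}\right\},\qquad
\Sigma_m=\sum_{m'\ne m}\exp\{n[g(\hat P_{\bx_{m'}\bY})-g(\hat P_{\bx_m\bY})]\}.
\end{equation}
Deleting other codewords cannot increase $\Pem$. For $R>0$, the \emph{reliability function} $E(R)$ is the supremum of $\liminf_n[-\frac1n\ln\max_m\Pem]$ over all sequences of constant composition codes with $M\ge e^{nR}$ whose compositions tend to $Q$.

Unless stated otherwise, $P$ is a distribution of $(X,X',Y)$ with $P_X=P_{X'}=Q$, and $J=P_{XX'}$. We write $I(J)=I(X;X')$ and
\[
D(P)=D(P_{Y|X}\|W|Q),\quad G(P)=g(P_{XY})-g(P_{X'Y}),\quad P^0(x,x',y)=Q(x)Q(x')W(y|x).
\]
Let $\alpha(R,P_Y)$ be the maximum of $g(\tilde P_{XY})-I_{\tilde P}(X;Y)+R$ over all $\tilde P_{XY}$ with marginals $Q$ and $P_Y$ and with $I_{\tilde P}(X;Y)\le R$. The result to be improved is the following.

\begin{theorem}[\cite{M1,M2}]\label{old}
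For affine $g$, we have $E(R)\ge\Eex(R)$, where
\begin{equation}\label{eex}
\Eex(R)=\min_{P:\,I(J)\le R}\big\{D(P)+I(X';XY)-R+[\max\{g(P_{XY}),\alpha(R,P_Y)\}-g(P_{X'Y})]_+\big\}.
\end{equation}
\end{theorem}

For other metrics, \cite{M2} gives a Lagrangian relaxation of (\ref{eex}). Truong and Guill\'en i F\`abregas \cite{TG} later attained (\ref{eex}) itself for every continuous $g$, so removing the affinity assumption is not new. We shall work with (\ref{eex}) in the style of Csisz\'ar and K\"orner \cite{CK}. Put
\[
T_R(P)=I(X';XY)+[G(P)]_+-R,\qquad R^*=\min_{P:\,D(P)=0}\{I(X';XY)+[G(P)]_+\}.
\]

\begin{lemma}\label{form}
For every continuous $g$ and $R\ge0$,
\begin{equation}\label{ck}
\Eex(R)=\min_{P:\,I(J)\le R}\{D(P)+[T_R(P)]_+\}.
\end{equation}
This function vanishes exactly for $R\ge R^*$, and it is strictly decreasing on $[0,R^*]$.
\end{lemma}

\begin{proof}
The objective in (\ref{eex}) is clearly at least $D+T_R$. It is also at least $D$, because $\alpha-g(P_{X'Y})\ge R-I(X';Y)$ whenever $I(X';Y)\le R$. Conversely, take a feasible $P$. If $\alpha\le g(P_{XY})$, the objective in (\ref{eex}) equals $D+T_R$. Otherwise, keep $P_{XY}$ and draw $X'$ from $Y$ according to the maximizer in $\alpha$. The resulting distribution is feasible, and its objective in (\ref{eex}) equals $D$. This proves (\ref{ck}), which identifies the zero set.

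Let $R'<R\le R^*$, and let $P$ attain $\Eex(R')>0$. If $T_{R'}(P)>0$, the objective of $P$ is smaller at $R$. Otherwise $D(P)>0$ and $T_R(P)<0$. A small step toward $P^0$ then lowers $D$ and keeps $T_R<0$, hence also $I(J)\le R$.
\end{proof}

A minimizer in (\ref{ck}) is called \emph{dominant} at rate $R$. A matrix is called \emph{PSD} if it is both symmetric and positive semidefinite.

Our codes use inputs drawn in blocks, which is a classical device. For maximum likelihood decoding, Jelinek \cite{J} showed that blocks do not improve the expurgated bound when the relevant kernel is PSD. For maximum-metric mismatched decoding, blocks and superposition are known to improve single-letter rates in examples \cite{CN,Survey}. Upper bounds on the exponent of that decoder appear in \cite{AG,SB}, and its zero-rate exponent was found for a wide class of additive metrics in \cite{BGD}. For the GLD with an affine metric, Molina and Guill\'en i F\`abregas \cite{MG} proved that long blocks achieve capacity. They also evaluated that capacity for binary-input binary-output channels and for $K$-ary symmetric channels. Their results concern rates rather than exponents.

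\section{Main Results}

Let $\mu$ be a distribution on $\calX^k$ whose one-letter marginals $\mu_1,\ldots,\mu_k$ average to $Q$. For a distribution $\pi$ on $\calX^k\times\calX^k$, let $I(\pi)$ be its mutual information, and let $\bar\pi$ be the average of the laws of the $k$ pairs $(X_t,X'_t)$. Define
\begin{align}
I_\mu(J)&=\min\{I(\pi)/k:\ \text{both marginals of $\pi$ are $\mu$, and }\bar\pi=J\},\nonumber\\
E_\mu(R)&=\min_{P:\,I_\mu(J)\le R}\big\{D(P)+\big[I_\mu(J)+I(X';Y|X)+[G(P)]_+-R\big]_+\big\},\label{emu}
\end{align}
with $\min\emptyset=\infty$. The function $I_\mu$ is lower semicontinuous, and it vanishes only at $J_\mu=\frac1k\sum_t\mu_t\times\mu_t$. The new exponent is $E^\star(R)=\sup_{k,\mu}E_\mu(R)$.

\begin{theorem}\label{main}
For every continuous $g$ and every $R>0$,
\[
E(R)\ge E^\star(R)\ge\Eex(R).
\]
If $R\le R^*$ and no dominant distribution at rate $R$ has a PSD matrix $J$, then $E^\star(R)>\Eex(R)$.
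\end{theorem}

Next, let $\mathrm{CP}(Q)$ be the compact set of finite mixtures $\sum_uw_u\,p_u\times p_u$ of product distributions with $\sum_uw_up_u=Q$. Let
\[
\Gamma_0(J)=\min_{P_{Y|XX'}}\{D(P_{Y|XX'}\|W|J)+[G(P)]_+\}.
\]

\begin{theorem}\label{zero}
For every continuous $g$,
\[
\lim_{R\downarrow0}E(R)=\lim_{R\downarrow0}E^\star(R)=\max_{J\in\mathrm{CP}(Q)}\Gamma_0(J),
\qquad\text{whereas}\qquad\lim_{R\downarrow0}\Eex(R)=\Gamma_0(Q\times Q).
\]
\end{theorem}

The two values can differ. Take a noiseless channel and $g(\cdot)=\|\cdot-J_0\|_1$, where $J_0\in\mathrm{CP}(Q)$ is neither diagonal nor $Q\times Q$. Then $J_0$ is the only maximizer of $\Gamma_0$.

The remaining results concern $g=\beta g_0$ with a small inverse temperature $\beta>0$. Put
\[
\Delta=g_0(P^0_{XY})-g_0(P^0_{X'Y}).
\]
Testing $P^0$ shows that $R^*\le\beta[\Delta]_+$, so only $\Delta>0$ is of interest. For an affine metric $g_0(P_{XY})=\bE_Pq(X,Y)$, define
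\[
K(x,x')=\sum_yW(y|x)e^{\beta[q(x',y)-q(x,y)]},\qquad R_\beta=\min_J\{I(J)-\bE_J\ln K(X,X')\}.
\]
The minimum is over all $J$ with both marginals equal to $Q$. Its unique minimizer is denoted by $J_\beta$.

\begin{theorem}\label{affine}
Let $g_0$ be affine with $\Delta>0$. Then both $R_\beta$ and $R^*$ equal $\beta\Delta+O(\beta^2)$. There is a constant $c=c(W,Q,q)$ such that, for all sufficiently small $\beta$ and all
\begin{equation}\label{range}
c\beta^2\ln(1/\beta)\le R\le R_\beta-c\beta^2,
\end{equation}
we have $\Eex(R)=R_\beta-R$, and:
\begin{itemize}
\item[(a)] if $J_\beta$ is not PSD, then $E^\star(R)>\Eex(R)$;
\item[(b)] if $J_\beta$ is PSD, then $E(R)=E^\star(R)=\Eex(R)$.
\end{itemize}
\end{theorem}

Thus, in the range (\ref{range}), the new exponent beats the old one whenever any code does.

For the last theorem, let $d=|\calX|-1$, and fix $\varphi:\calX\to\mathbb R^d$ with $\bE_Q\varphi=0$ and $\bE_Q\varphi\varphi^T$ equal to the identity. If $g_0$ has gradient $q_0(x,y)$ at $P^0_{X'Y}$, set
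\[
B=\bE_{P^0}\{q_0(X',Y)\,\varphi(X)\varphi(X')^T\}.
\]

\begin{theorem}\label{smooth}
Let $g_0$ be continuous, and continuously differentiable near $P^0_{X'Y}$, with $\Delta>0$. Then $R^*=\beta(\Delta+o(1))$. For every fixed $\gamma>0$, the following hold for all sufficiently small $\beta$ and all $R\in[\gamma\beta,R^*]$.
\begin{itemize}
\item[(a)] If $B$ is not PSD, then $E^\star(R)>\Eex(R)$.
\item[(b)] Suppose that $g_0$ is convex, $B$ is symmetric and positive definite, and $\gamma>\frac12\tr B$. If some dominant distribution has a symmetric $J$, then $E(R)=\Eex(R)$. Otherwise, $E^\star(R)>\Eex(R)$.
\end{itemize}
\end{theorem}

Since $\varphi(x)^T\varphi(x')=1\{x=x'\}/Q(x)-1$, we have $\tr B=\bE_{P^0}[q_0(X,Y)-q_0(X',Y)]$. This equals $\Delta$ for affine $g_0$, and it is at most $\Delta$ for convex $g_0$. Part (b) therefore covers any fixed fraction less than one half of $[0,R^*]$, at its upper end.

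\begin{corollary}\label{cor}
Let $g_0$ be affine with $\Delta>0$, and let $\beta$ be sufficiently small.
\begin{itemize}
\item[(a)] If $|\calX|=2$, then $E(R)=\Eex(R)$ for every $R\ge c\beta^2\ln(1/\beta)$.
\item[(b)] If $B$ is not PSD, then $E^\star(R)>\Eex(R)$ for $c\beta^2\ln(1/\beta)\le R\le R^*$. For the matched metric $q=\ln W$, with $|\calX|\ge3$ and $|\calY|\ge2$, this is the case for Lebesgue-almost every $W$.
\end{itemize}
\end{corollary}

Part (a) contrasts with maximum-metric decoding, where single-letter random coding can fail to reach capacity even for binary inputs \cite{Survey}.

We note what is not proved. The gain in Theorem \ref{main} may be small, and where it occurs we do not determine $E(R)$ at positive rates. We also claim no improvement for maximum likelihood decoding on the binary symmetric channel.

\section{Proof of Theorem \ref{main}}

\subsection{Achievability}

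Taking $k=1$ in (\ref{emu}) gives (\ref{ck}), so $E^\star\ge\Eex$. To show that $E\ge E_\mu$, we use the packing method of \cite{CK}. The symbol $\dot\le$ denotes an inequality up to a factor polynomial in $n$.

Let $M=\lceil e^{nR}\rceil$. Draw $2M$ words independently and uniformly from a type class in $(\calX^k)^{\lfloor n/k\rfloor}$ whose type tends to $\mu$, and append fewer than $k$ fixed letters. All these words have the same composition, which tends to $Q$. Let $p_n(J)$ be the probability that two of them have joint type $J$ on $\calX^2$. There are polynomially many joint types $\pi$ of blocks, each of probability $\dot\le e^{-nI(\pi)/k}$. By compactness,
\begin{equation}\label{pn}
J_n\to J\quad\Longrightarrow\quad\liminf_n\left[-\tfrac1n\ln p_n(J_n)\right]\ge I_\mu(J).
\end{equation}
Let $N_m(J)$ count the indices $m'\ne m$ with $\hat P_{\bx_m\bx_{m'}}=J$. By Markov's inequality and the union bound, each $m$ satisfies
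\begin{equation}\label{pack}
N_m(J)\le4(n+1)^{|\calX|^2}Mp_n(J)\quad\text{for all }J
\end{equation}
with probability at least $1/2$. Some realization therefore contains $M$ such indices. Keep only these, which can only decrease the counts.

In (\ref{pe}), the ratio $\Sigma_m/(1+\Sigma_m)$ is at most $\min\{1,\Sigma_m\}$, and this minimum is unchanged if each term of $\Sigma_m$ is truncated at $1$. Condition on the joint type of $(\bx_m,\bY)$, an event of probability at most $e^{-nD}$. The triple $(\bx_m,\bx_{m'},\bY)$ then has a given compatible type $P$ with probability $\dot\le e^{-nI(X';Y|X)}$. Jensen's inequality for $\min\{1,\cdot\}$ gives
\[
\Pem\ \dot\le\ \max_{P:\,N_m(J)\ge1}e^{-nD(P)}\min\big\{1,\,N_m(J)e^{-n(I(X';Y|X)+[G(P)]_+)}\big\},
\]
where $P$ ranges over types. Choose the worst $m$ and the maximizing $P$, and pass to a subsequence along which $P$ converges and the lower limit of the exponent is attained. By (\ref{pn}) and (\ref{pack}), the limit satisfies $I_\mu(J)\le R$, and the exponent is at least its objective in (\ref{emu}). Hence $E(R)\ge E_\mu(R)$.

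\subsection{Strict improvement}

Call $f:\calX\to\mathbb C$ \emph{centered} if $\bE_Qf=0$, and put $z_f(J)=\bE_J\{f(X)\overline{f(X')}\}$. Note that $z_{\bar f}=\overline{z_f}$. Adding a constant $a$ to a centered $f$ adds $|a|^2$ to $z_f$. Hence $J$ is PSD if and only if $z_f(J)\in[0,\infty)$ for every centered $f$.

We need a single perturbation that works against all dominant distributions at once. It comes from P\'olya's theorem \cite[Theorem 56]{HLP}: if a real form is positive on the standard simplex, then its product with a large enough power of the sum of the variables has nonnegative coefficients.

\begin{lemma}\label{polya}
Let $\calJ$ be a compact set of distributions with both marginals $Q$, none of which is PSD. Then there are finitely many numbers $c_l>0$, integers $k_l\ge1$ and centered functions $f_{l,t}$ such that
\[
\Psi(J):=\sum_lc_l\re\prod_{t=1}^{k_l}z_{f_{l,t}}(J)<0\qquad\text{for all }J\in\calJ.
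\]
\end{lemma}

\begin{proof}
By compactness, there are centered $f_1,\ldots,f_r$ such that, for every $J\in\calJ$, some $z_j=z_{f_j}(J)$ lies outside $[0,\infty)$. Scale them so that $\sigma=1+\sum_j(z_j+\bar z_j)>0$ on $\calJ$, and put $w=(z_1,\ldots,z_r)/\sigma$.

Consider those $J\in\calJ$ for which $w$ is real. The corresponding vectors $2w$ form a compact set, and each has a negative coordinate. By the Weierstrass theorem, some real polynomial $F_1$ is negative on this set and positive on $\{x\in\mathbb R_+^r:\sum_jx_j\le1\}$. Define
\[
F(s,t)=F_1(s+t)+L\sum_j(s_j-t_j)^2.
\]
For $L\ge0$, this polynomial is positive whenever $s,t\in\mathbb R_+^r$ and $\sum_j(s_j+t_j)\le1$. For large $L$, compactness gives
\[
F(w,\bar w)=F_1(2\re w)-4L\|\im w\|^2<0\qquad\text{on all of }\calJ.
\]
Let $\tau=s_0+\sum_j(s_j+t_j)$. By P\'olya's theorem, $\tau^NF(s/\tau,t/\tau)$ is a polynomial with nonnegative coefficients when $N$ is large. Substitute $s_0=1$, $s_j=z_j$ and $t_j=\bar z_j$. Its value is then $\sigma^NF(w,\bar w)<0$. Deleting the constant term and taking real parts gives $\Psi$.
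\end{proof}

Apply the lemma to the matrices $J$ of the dominant distributions, which form a compact set. For small $\epsilon>0$ and $j=0,1,2,3$, the function
\begin{equation}\label{dens}
\lambda_{l,j}(x_1,\ldots,x_{k_l})=1+\sqrt{\epsilon c_l}\,\re\Big\{\mathrm i^{\,j}\prod_tf_{l,t}(x_t)\Big\}
\end{equation}
is a probability density with respect to $Q^{k_l}$. Let $\mu^\epsilon$ be the product of all these distributions, on $k=4\sum_lk_l$ letters, and let $\lambda$ be its density with respect to $Q^k$. The one-letter marginals of $\mu^\epsilon$ average to $Q$, because $\sum_j\mathrm i^{\,j}=0$.

Let $\pi$ have both marginals $\mu^\epsilon$, and let $\bar\pi=J$. Write $\lambda\lambda'$ for the product of the values of $\lambda$ at the two blocks. Expanding the divergence and using Jensen's inequality,
\begin{equation}\label{dv}
I(\pi)-kI(J)=D(\pi\|J^k)-\bE_\pi\ln(\lambda\lambda')\ge-\ln\bE_{J^k}\{\lambda\lambda'\}.
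\end{equation}
The last expectation factors over $(l,j)$. Since $2\re a\re b=\re(a\bar b)+\re(ab)$, the factor with index $(l,j)$ is
\[
1+\frac{\epsilon c_l}2\Big[\re\prod_tz_{f_{l,t}}(J)+(-1)^j\re\prod_t\bE_J\{f_{l,t}(X)f_{l,t}(X')\}\Big].
\]
Apply $\ln(1+x)\le x$ and sum. The alternating terms cancel, which leaves
\begin{equation}\label{gain}
I_{\mu^\epsilon}(J)\ge I(J)-\frac{2\epsilon}k\Psi(J)\qquad\text{for every }J.
\end{equation}

Suppose that $E_{\mu^\epsilon}(R)\le\Eex(R)$ for all small $\epsilon$. Let $P^\epsilon$ attain $E_{\mu^\epsilon}(R)$, let $J^\epsilon=P^\epsilon_{XX'}$, and put $R_\epsilon=R+2\epsilon\Psi(J^\epsilon)/k$. By (\ref{gain}),
\[
I(J^\epsilon)\le R_\epsilon\qquad\text{and}\qquad D(P^\epsilon)+[T_{R_\epsilon}(P^\epsilon)]_+\le\Eex(R).
\]
Along a sequence $\epsilon\to0$, the distributions $P^\epsilon$ converge, and these inequalities show that the limit is dominant at rate $R$. Hence $\Psi(J^\epsilon)<0$ eventually. Then $R_\epsilon<R$ and $\Eex(R_\epsilon)\le\Eex(R)$, contradicting Lemma \ref{form}. \qed

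\section{Proof of Theorem \ref{zero}}

The definition of $\Gamma_0$ makes sense for arbitrary marginals. It is a minimum of a jointly continuous function over the compact set of kernels $P_{Y|XX'}$ that vanish where $W$ does. Hence $\Gamma_0$ is continuous.

As $R\downarrow0$, every limit point of the minimizers in (\ref{emu}) has $J=J_\mu$. Thus $E_\mu(R)\to\Gamma_0(J_\mu)$, the upper bound following by testing $J_\mu$ itself. The case $k=1$ gives the claim about $\Eex$. Now take $\sum_uw_u\,p_u\times p_u\in\mathrm{CP}(Q)$. Let $\mu$ be a product distribution with $\lfloor kw_u\rfloor$ factors $p_u$ for each $u$, and with the remaining factors equal to the normalization of $\sum_u(kw_u-\lfloor kw_u\rfloor)p_u$. Its marginals average to $Q$, and $J_\mu$ tends to the given mixture as $k\to\infty$. This proves the lower bound on $E^\star$.

The converse uses the Ramsey argument of \cite{Komlos,BGD}. Its connection with completely positive matrices is from \cite{WBBJ}. Keeping one term of $\Sigma_m$ and one conditional type of $\bY$ in (\ref{pe}) gives
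\begin{equation}\label{pair}
\Pem\ge\exp\{-n[\Gamma_0(\hat P_{\bx_m\bx_{m'}})+o(1)]\},
\end{equation}
uniformly in the pair $m\ne m'$. Fix $\delta>0$ and $L\ge1$, and partition the distributions on $\calX^2$ into finitely many cells of $\ell_1$-diameter at most $\delta$. By Ramsey's theorem, every large enough code has $2L$ words for which all the types $\hat P_{\bx_m\bx_{m'}}$, $m<m'$, lie in one cell. Let $J$ be one of these types. Let $p_t$ and $p'_t$ be the empirical distributions of the $t$th letters of the first $L$ and the last $L$ words.

The distribution $\frac1n\sum_tp_t\times p'_t$ is within $\delta$ of $J$. Both $\frac1n\sum_t\|p_t\|_2^2$ and $\frac1n\sum_t\|p'_t\|_2^2$ are within $\delta+1/L$ of $\tr J$. Therefore
\[
\frac1n\sum_t\|p_t-p'_t\|_2^2\le4\delta+2/L.
\]
It follows that $J$ is within $O(\sqrt{\delta+1/L})$ of $\frac1n\sum_tp_t\times p_t$, whose marginals tend to $Q$. Let $n\to\infty$, and then $\delta\to0$ and $L\to\infty$. By (\ref{pair}), $E(R)\le\max_{\mathrm{CP}(Q)}\Gamma_0$ for every $R>0$. \qed

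\section{Proof of Theorem \ref{affine}}

\subsection{The dominant distribution}

The minimizer $J_\beta$ is positive, and stationarity gives
\[
J_\beta(x,x')=Q(x)Q(x')\kappa(x,x'),\qquad\kappa(x,x')=K(x,x')e^{u(x)+v(x')},\qquad R_\beta=\bE_Q[u+v],
\]
for some functions $u$ and $v$. The marginal constraints bound the oscillations of $u$ and $v$ by that of $\ln K$, which is $O(\beta)$. As $\kappa$ has mean one under $Q\times Q$, we get $\kappa=1+O(\beta)$.

For any $P$, Jensen's inequality gives $D(P)+I(X';Y|X)+G(P)\ge-\bE_J\ln K$. Hence
\begin{equation}\label{line}
D(P)+[T_R(P)]_+\ge D(P)+I(X';XY)+G(P)-R\ge R_\beta-R.
\end{equation}
The second inequality is an equality only at
\[
P_\beta(x,x',y)=J_\beta(x,x')W(y|x)e^{\beta[q(x',y)-q(x,y)]}/K(x,x').
\]
Entrywise, $P_\beta=P^0(1+O(\beta))$. At $P_\beta$ we thus have $D+I(X';XY)=D(P_\beta\|P^0)=O(\beta^2)$ and $G=\beta\Delta+O(\beta^2)>0$. So $R_\beta=\beta\Delta+O(\beta^2)$, and (\ref{line}) gives $R_\beta\le R^*\le\beta\Delta$.

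For large $c$ and $R$ in the range (\ref{range}), $P_\beta$ is feasible and $T_R(P_\beta)=R_\beta-R-D(P_\beta)\ge0$. It is therefore the only dominant distribution, and $\Eex(R)=R_\beta-R$. Part (a) now follows from Theorem \ref{main}.

\subsection{The converse}

We bound the sum of $\prod_t\kappa(x_{m,t},x_{m',t})$ over distinct pairs of codewords from below. Positive semidefiniteness controls the sum over all pairs, but at low rates the diagonal terms swamp it. We therefore pass to a polynomial of low degree. This is the idea behind linear programming bounds \cite{MRRW}, which were applied to reliability functions in \cite{BM} and to energy minimization in \cite{CC}. Let $e_j$ denote the $j$th elementary symmetric polynomial in $n$ variables.

\begin{lemma}\label{trunc}
Let $a_1,\ldots,a_n$ be real with $|a_t|\le\epsilon$, where $0<\epsilon\le1/2$. If $\ell$ is even and $4e^{12}\epsilon^2n\le\ell\le n$, then
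\[
\sum_{j<\ell}e_j(a)\le\prod_t(1+a_t)+e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Let $p(z)=\prod_t(1+za_t)$. By Taylor's theorem, there is $z\in(0,1)$ such that
\[
p(1)-\sum_{j<\ell}e_j(a)=p(z)e_\ell(b),\qquad b_t=\frac{a_t}{1+za_t}.
\]
Here $p(z)>0$ and $|b_t|\le\eta:=2\epsilon$. Put $s_i=\sum_tb_t^i$, so that $|s_i|\le n\eta^i$.

Suppose first that $|s_1|\ge4\eta\sqrt{n\ell}$. We show that $e_\ell(b)>0$. As $\ell$ is even, we may assume that $s_1>0$. We claim that $e_j(b)\ge\frac{s_1}{2\ell}e_{j-1}(b)>0$ for $1\le j\le\ell$. Newton's identity $je_j=\sum_{i=1}^j(-1)^{i-1}s_ie_{j-i}$ and the induction hypothesis give
\[
je_j\ge e_{j-1}\Big[s_1-n\eta\sum_{i\ge1}\Big(\frac{2\ell\eta}{s_1}\Big)^i\Big]\ge e_{j-1}\Big[s_1-\frac{4n\ell\eta^2}{s_1}\Big]\ge\frac{s_1}2e_{j-1},
\]
where we used $2\ell\eta/s_1\le1/2$. This proves the claim.

Now suppose that $|s_1|<4\eta\sqrt{n\ell}$. Let $r=\sqrt{\ell/n}/\eta$, so that $r\ge e^6$. For complex $w$ with $|w|=r$, we have $|1+wb_t|^2\le\exp\{2b_t\re w+r^2b_t^2\}$. Hence
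\[
\Big|\prod_t(1+wb_t)\Big|\le\exp\{r|s_1|+nr^2\eta^2/2\}\le e^{9\ell/2},
\]
and Cauchy's estimate gives $|e_\ell(b)|\le e^{-3\ell/2}$. Also, $a_t=b_t+za_tb_t$ implies $\ln p(z)\le z\sum_ta_t\le|s_1|+n\eta^2\le\ell/2$. Thus $|p(z)e_\ell(b)|\le e^{-\ell}$.
\end{proof}

Assume that $J_\beta$ is PSD. Since its marginals are $Q$, the matrix $J_\beta-Q\times Q$ is PSD, and hence so is $a=\kappa-1$. Choose $\epsilon>0$ of order $\beta$ with $|a(x,x')|\le\epsilon$ for all $x,x'$. Let $\delta=4e^{12}\epsilon^2$, which is less than $1/2$ for small $\beta$, and let $\ell$ be the least even integer with $\ell\ge\delta n$. For large $c$, the range (\ref{range}) lies above $h(\delta)$, where $h$ is the binary entropy function.

Consider any code with $M\ge e^{nR}$, and let $a^{mm'}=(a(x_{m,t},x_{m',t}))_{t=1}^n$. For each $j$, the matrix $[e_j(a^{mm'})]_{m,m'}$ is a sum of Schur products of PSD matrices, so its entries have a nonnegative sum. Since $e_0=1$, Lemma \ref{trunc} gives
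\[
1\le\frac1{M^2}\sum_{m,m'}\sum_{j<\ell}e_j(a^{mm'})
\le\frac1{M^2}\sum_{m\ne m'}\prod_t\kappa(x_{m,t},x_{m',t})+e^{-\ell}+\frac1M\sum_{j<\ell}\binom nj.
\]
The last two terms tend to zero, because $R>h(\delta)$. If the composition tends to $Q$, then $\prod_tK=e^{-n(R_\beta+o(1))}\prod_t\kappa$ for every pair of codewords. Consequently, some message $m$ satisfies
\begin{equation}\label{energy}
S:=\bE\Sigma_m=\sum_{m'\ne m}\prod_tK(x_{m,t},x_{m',t})\ge e^{-n(R_\beta-R+o(1))}.
\end{equation}

It remains to pass from $S$ to the error probability. We use the bounded differences inequality \cite{McD}: if a function $F$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $\bE e^{s(F-\bE F)}\le e^{ns^2b^2/8}$ for all real $s$. It applies to $F=\ln\Sigma_m$ with $b=4\beta\max|q|$. Together with Jensen's inequality, it yields $\bE\Sigma_m^2\le S^2e^{nb^2/2}$. By (\ref{pe}) and the Cauchy--Schwarz inequality,
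\[
\Pem\ge\frac{S^2}{\bE\{\Sigma_m(1+\Sigma_m)\}}\ge\frac S{1+Se^{nb^2/2}}.
\]
Now (\ref{energy}) gives $E(R)\le\max\{R_\beta-R,\,b^2/2\}$. For large $c$, this equals $R_\beta-R$ throughout (\ref{range}), which proves part (b). \qed

\section{Proofs of Theorem \ref{smooth} and Corollary \ref{cor}}

\subsection{The dominant distributions}

Throughout this subsection, estimates as $\beta\to0$ are uniform in $R\in[\gamma\beta,R^*]$ and in the choice of a dominant $P$. Testing $P^0$ shows that $R^*\le\beta\Delta$ and $\Eex(R)\le\beta\Delta$. So $D(P)$ and $I(X';XY)$ are $O(\beta)$, whence $P\to P^0$ and $G(P)=\beta(\Delta+o(1))>0$. The same argument applies to the minimizer that defines $R^*$, and gives $R^*=\beta(\Delta+o(1))$.

We claim that $P$ minimizes $I(X';XY)-g(P_{X'Y})$ among all distributions with the same $P_{XY}$ and with $P_{X'}=Q$. Let $\tilde P$ be a minimizer. Comparison with an independent $X'$ gives
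\[
I_{\tilde P}(X';XY)\le\beta[g_0(\tilde P_{X'Y})-g_0(Q\times P_Y)].
\]
The right side is $O(\beta)$, so $\tilde P\to P^0$, and therefore it is in fact $o(\beta)$. Thus $\tilde P$ is feasible in (\ref{ck}), and $G(\tilde P)>0$. If the claim failed, we would have $T_R(\tilde P)<T_R(P)$. If $T_R(\tilde P)\ge0$, this contradicts the dominance of $P$. If $T_R(\tilde P)<0$, then $R'=R+T_R(\tilde P)$ satisfies $\Eex(R')\le D(P)\le\Eex(R)$, contradicting Lemma \ref{form}. The claim follows.

Let $q=q_0+o(1)$ be the gradient of $g_0$ at $P_{X'Y}$. Stationarity gives functions $v$ and $w$ such that
\begin{equation}\label{loglin}
P(x'|x,y)=P(x'|y)=Q(x')\exp\{\beta q(x',y)+v(x')+w(y)\}.
\end{equation}
As in the previous section, the marginal constraints force the exponent to be $O(\beta)$. Write $P(x'|y)=Q(x')[1+\xi(y)^T\varphi(x')]$. Then $\xi=O(\beta)$, $\bE_P\xi(Y)=0$, and
\[
\xi(y)=\beta\bE_Q\{q(X',y)\varphi(X')\}+\bE_Q\{v\varphi\}+O(\beta^2).
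\]
It follows that
\begin{equation}\label{corr}
C:=\bE_J\{\varphi(X)\varphi(X')^T\}=\bE_P\{\varphi(X)\xi(Y)^T\}=\beta(B+o(1)).
\end{equation}
The matrix $J$ is symmetric, or PSD, exactly when $C$ is. Since the PSD cone is closed, (\ref{corr}) and Theorem \ref{main} prove part (a). Theorem \ref{main} also gives the last assertion of part (b).

\subsection{The converse}

Assume the hypotheses of (b), and let $P$ be dominant with a symmetric $J$. Then $C$ is positive definite. Put $A=C^{1/2}$, so that $\|A\|=O(\beta^{1/2})$ and $\|A^{-1}\|=O(\beta^{-1/2})$. For $u\in\{-1,1\}^d$, define
\[
P(u|y)=2^{-d}[1+u^TA^{-1}\xi(y)],\qquad P(x'|u)=Q(x')[1+u^TA\varphi(x')].
\]
For small $\beta$, these are positive transition probabilities. Their composition is $P(x'|y)$, so they extend $P$ to a Markov chain $X-Y-U-X'$, in which $U$ is uniform. The symmetry of $C$ gives $\bE\{\xi(Y)|X=x\}=C\varphi(x)$. Hence $P(u|x)=2^{-d}[1+u^TA\varphi(x)]$, and so
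\begin{equation}\label{mid}
P_{XU}=P_{X'U},\qquad I(X;U)=\tfrac12\tr C+O(\beta^{3/2})<R.
\end{equation}
The variable $U$ will play the role of the center in Elias's bound, and of the auxiliary receiver in \cite{SB}.

Now fix $\beta$, and take any sequence of codes whose compositions tend to $Q$. By deleting codewords, we may assume that $M=\lceil e^{nR}\rceil$. Let $m$ be a uniform message and $\bX=\bx_m$. Generate $\bY$ and then $\bU$ memorylessly, using $P_{Y|X}$ and $P_{U|Y}$. Draw $m'$ from the posterior of the message given $\bU$, conditionally independently of $(m,\bY)$, and let $\bX'=\bx_{m'}$. The pairs $(m',\bU)$ and $(m,\bU)$ have the same law. By (\ref{mid}) and the strong converse for constant composition codes \cite{CKbook}, $\Pr\{m'=m\}\to0$.

We have $H(m'|m,\bY)=H(m'|\bU)+I(m';\bU|m,\bY)$. The first term is at least $nR-nI(X;U)-o(n)$. For the second, bound $H(\bU|m,m',\bY)$ by its cross-entropy against $\prod_tP(u_t|y_t,x'_t)$. This gives
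\[
I(m';\bU|m,\bY)\ge\sum_t\bE\ln\frac{P(U_t|Y_t,X'_t)}{P(U_t|Y_t)}
=\sum_t\bE\ln\frac{P(X'_t|U_t)}{Q(X'_t)}-\sum_t\bE\ln\frac{P(X'_t|Y_t)}{Q(X'_t)}.
\]
By (\ref{mid}), the first sum on the right is $nI(X;U)+o(n)$. In the second, substitute (\ref{loglin}). The terms $v$ and $w$ depend only on the average one-letter marginals, which tend to those of $P$, and $\bE_P[v+w]=I(X';Y)-\beta\bE_Pq(X',Y)$. Therefore
\[
H(m'|m,\bY)+\beta\sum_t\bE q(X'_t,Y_t)\ge n[R-I(X';Y)+\beta\bE_Pq(X',Y)]-o(n).
\]
Since $g$ is convex, it lies above its tangent plane at $P_{X'Y}$. Thus
\begin{equation}\label{free}
H(m'|m,\bY)+n\bE g(\hat P_{\bX'\bY})\ge n\theta-o(n),\qquad\theta:=R-I(X';Y)+g(P_{X'Y}).
\end{equation}

Let $Z=\sum_{j\ne m}\exp\{ng(\hat P_{\bx_j\bY})\}$, and note that $|\ln Z|=O(n)$. Conditionally on $(m,\bY)$ and on $m'\ne m$, the entropy of $m'$ plus the mean of $ng(\hat P_{\bX'\bY})$ is at most $\ln Z$, by the Gibbs inequality. So the left side of (\ref{free}) is at most
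\[
\bE\ln Z+\ln2+O(n)\Pr\{m'=m\}.
\]
Hence $\bE\ln Z\ge n\theta-o(n)$. For each $\delta>0$, the event $\ln Z\ge n(\theta-\delta)$ then has probability bounded away from zero. Also, $\hat P_{\bX\bY}\to P_{XY}$ in probability. Since $T_R(P)=g(P_{XY})-\theta$, the two inequalities
\[
\Sigma_m\ge e^{-n(T_R(P)+2\delta)},\qquad W(\bY|\bX)\ge e^{-n(D(P)+\delta)}\prod_tP(Y_t|X_t)
\]
hold together with probability bounded away from zero. Changing measure back to $W$ in (\ref{pe}) gives $E(R)\le D(P)+[T_R(P)]_++3\delta$. Letting $\delta\to0$ yields $E(R)\le\Eex(R)$. \qed

\subsection{The corollary}

Take $\gamma=3\Delta/4$, which exceeds $\frac12\tr B=\Delta/2$. For small $\beta$, the ranges of Theorems \ref{affine} and \ref{smooth} overlap. Hence (\ref{corr}) applies to $J_\beta$, and the two ranges together cover $[c\beta^2\ln(1/\beta),R^*]$.

If $|\calX|=2$, every $J$ with equal marginals is symmetric, and $B$ is the positive scalar $\Delta$. So $J_\beta$ is PSD, and part (b) of both theorems applies. For $R>R^*$, monotonicity gives $E(R)\le E(R^*)=0$. If $B$ is not PSD, then neither is $J_\beta$, and part (a) of both theorems applies.

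Finally, let $W$ be positive and $q=\ln W$, and put $D_{xx'}=D(W(\cdot|x)\|W(\cdot|x'))$. Then $\Delta=\sum_{x,x'}Q(x)Q(x')D_{xx'}$, which is positive unless all rows of $W$ coincide. Symmetry of $B$ requires
\[
D_{12}+D_{23}+D_{31}=D_{21}+D_{32}+D_{13}
\]
for any three inputs $1,2,3$. The difference of the two sides is real analytic in $W$. For binary outputs with $p_x=W(1|x)$, it equals, up to sign, the determinant with rows $(1,p_x,\ln[p_x/(1-p_x)])$, which is not identically zero. Splitting an output letter in fixed proportions does not change the divergences, so the difference is not identically zero for any $|\calY|\ge2$. Its zero set therefore has measure zero. \qed

\begin{thebibliography}{99}
\bibitem{M1} N. Merhav, ``The generalized stochastic likelihood decoder: Random coding and expurgated bounds,'' \emph{IEEE Trans. Inform. Theory}, vol. 63, 2017.
\bibitem{M2} N. Merhav, ``Correction to `The generalized stochastic likelihood decoder: Random coding and expurgated bounds','' \emph{IEEE Trans. Inform. Theory}, vol. 63, 2017.
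\bibitem{TG} L. V. Truong and A. Guill\'en i F\`abregas, ``Generalized random Gilbert--Varshamov codes: Typical error exponent and concentration properties,'' arXiv:2211.12238.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Graph decomposition: A new key to coding theorems,'' \emph{IEEE Trans. Inform. Theory}, vol. 27, 1981.
\bibitem{J} F. Jelinek, ``Evaluation of expurgated bound exponents,'' \emph{IEEE Trans. Inform. Theory}, vol. 14, 1968.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inform. Theory}, vol. 41, 1995.
\bibitem{Survey} J. Scarlett, A. Guill\'en i F\`abregas, A. Somekh-Baruch and A. Martinez, ``Information-theoretic foundations of mismatched decoding,'' \emph{Found. Trends Commun. Inform. Theory}, vol. 17, 2020.
\bibitem{AG} E. Asadi Kangarshahi and A. Guill\'en i F\`abregas, ``A sphere-packing error exponent for mismatched decoding,'' \emph{IEEE Trans. Inform. Theory}, vol. 69, 2023.
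\bibitem{SB} A. Somekh-Baruch, ``Upper bounds on the mismatched reliability function and capacity using a genie receiver,'' \emph{IEEE Trans. Inform. Theory}, 2023.
\bibitem{BGD} M. Bondaschi, A. Guill\'en i F\`abregas and M. Dalai, ``Mismatched decoding reliability function at zero rate,'' \emph{IEEE Trans. Inform. Theory}, vol. 68, 2022.
\bibitem{MG} F. Molina and A. Guill\'en i F\`abregas, ``Mismatch capacity under stochastic decoding,'' arXiv:2604.17964.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{Komlos} J. Koml\'os, ``A strange pigeon-hole principle,'' \emph{Order}, vol. 7, 1990.
\bibitem{WBBJ} X. Wang, A. J. Budkuley, A. Bogdanov and S. Jaggi, ``When are large codes possible for AVCs?'' \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2019.
\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inform. Theory}, vol. 23, 1977.
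\bibitem{BM} A. Barg and A. McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' \emph{IEEE Trans. Inform. Theory}, vol. 51, 2005.
\bibitem{CC} H. Cohn and M. de Courcy-Ireland, ``The Gaussian core model in high dimensions,'' \emph{Duke Math. J.}, vol. 167, 2018.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{CKbook} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
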